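\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Counting the solutions of eigenvalue problems with eigenvector nonlinearities when the Jacobian has real simple spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the problem $A(v)v=\lambda v$, where the symmetric matrix $A(v)\in\RR^{n\times n}$ depends smoothly on the direction of $v$, and let $J(v)$ be the Jacobian of $A(v)v$. We determine how many eigenpairs the problem can have if $J(v)$ has $n$ distinct real eigenvalues for every $v\neq0$. Each of the $n$ positions of $\lambda$ in the spectrum of $J(v)$ is then taken by the same number $N$ of eigenpairs. If $n$ is odd, $N=1$. If $n$ is even and different from $2$, $4$ and $8$, the possible values of $N$ are exactly the odd positive integers. If $n$ is $2$, $4$ or $8$, every $N\ge0$ occurs. For odd $n$, a single real eigenvalue of $J(v)$ that remains simple for all $v$ already carries exactly one eigenpair, however large the nonlinearity is. The examples come from an approximation theorem for maps whose Jacobian has real simple spectrum. For each $n\ge3$ it also gives such a problem with a unique stable eigenvector, on which inverse iteration fails for an open set of starting vectors and all sufficiently negative shifts.
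\end{abstract}

\section{Introduction}
Let $n\ge2$, and let $A(v)\in\RR^{n\times n}$ be symmetric, twice continuously differentiable for $v\neq0$, and scaling invariant, i.e., $A(\alpha v)=A(v)$ for all $\alpha\neq0$. An eigenpair is a solution $(\lambda,v)$, with $\lambda\in\RR$ and $v\in\RR^n\backslash\{0\}$, of
\begin{equation}\label{eq:nepv}
A(v)v=\lambda v.
\end{equation}
Eigenpairs that differ only in the scaling of $v$ are counted once. We write
\[
F(v):=A(v)v,\qquad J(v):=F'(v).
\]

Jarlebring, Kvaal and Michiels \cite{JKM} introduced the inverse iteration
\begin{equation}\label{eq:invit}
v_{j+1}=\frac{(J(v_j)-\sigma I)^{-1}v_j}{\|(J(v_j)-\sigma I)^{-1}v_j\|}
\end{equation}
and related it, for very negative shifts $\sigma$, to the ODE
\begin{equation}\label{eq:flow}
y'=(y^TF(y))\,y-F(y),\qquad \|y\|=1.
\end{equation}
Their analysis shows that the matrix governing an eigenpair $(\lambda_*,v_*)$ is $J(v_*)$. The number $\lambda_*$ is an eigenvalue of $J(v_*)$, and the other eigenvalues determine the convergence factor of \eqref{eq:invit} and the stability of $v_*$ for \eqref{eq:flow}. For an example of size four they located each $\lambda_*$ in the spectrum of $J(v_*)$ and observed that only one eigenpair had $\lambda_*$ in the leftmost position \cite[Section~4.3]{JKM}.

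This suggests asking whether the spectrum of $J$ also determines the \emph{number} of eigenpairs. Let $\HH_n$ be the set of real $n\times n$ matrices with $n$ distinct real eigenvalues, and suppose that
\begin{equation}\label{eq:H}
J(v)\in\HH_n\quad\text{for all }v\neq0.
\end{equation}
We say that an eigenpair $(\lambda_*,v_*)$ has \emph{type} $k$ if $\lambda_*$ is the $k$th smallest eigenvalue of $J(v_*)$. A linear problem satisfying \eqref{eq:H} has one eigenpair of each type. Is the same true for a nonlinear problem? The answer depends on $n$.

\begin{theorem}[Number of eigenpairs]\label{thm:main}
If \eqref{eq:H} holds, there is an integer $N\ge0$ such that \eqref{eq:nepv} has exactly $N$ eigenpairs of each type $k=1,\ldots,n$, and $N$ is one of the values in Table~\ref{tbl:N}. Conversely, for every $n\ge2$, each value in the table is attained by a symmetric, scaling invariant $A$ of class $C^\infty$ satisfying \eqref{eq:H}.
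\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Dimension & Possible $N$ & Guaranteed by \eqref{eq:H}\\ \hline
$n$ odd & $1$ & exactly $n$ eigenpairs\\
$n$ even, $n\neq2,4,8$ & $1,3,5,\ldots$ & at least $n$ eigenpairs\\
$n=2,4,8$ & $0,1,2,\ldots$ & a multiple of $n$, possibly zero
\end{tabular}
\caption{The number $N$ of eigenpairs of each type.}\label{tbl:N}
\end{table}

The restrictions on $N$ are proved in Section~\ref{sect:count}. Uniqueness needs much less than \eqref{eq:H}: for odd $n$, any real eigenvalue of $J(v)$ that stays simple for all $v$ carries exactly one eigenpair (Theorem~\ref{thm:branch}). In every dimension $n\ge3$ the same holds if this eigenvalue is isolated by two shifts for which \eqref{eq:invit} cannot break down (Proposition~\ref{thm:shifts}).

The converse is the harder part, since a matrix function with the required topology need not be a Jacobian. In Section~\ref{sect:real} we show that this is no obstruction. If $M(v)\in\HH_n$ is smooth, scaling invariant and constant near each solution of $M(v)v=\lambda v$, then $M(v)v$ can be uniformly approximated by maps $F$ that satisfy \eqref{eq:H} and have the same eigenpairs. In Section~\ref{sect:appl} this completes the proof of Theorem~\ref{thm:main}. It also shows that \eqref{eq:H} and $N=1$ do not make \eqref{eq:flow} convergent when $n\ge3$. Convergence of the ODE, which is assumed in the discussion of global behavior in \cite{JKM}, is thus a separate requirement.

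The iteration \eqref{eq:invit} has been analyzed further in \cite{AHP,HH}. The closest results on uniqueness that we know are those of Cai, Zhang, Bai and Li \cite{CZBL} and of Truhar and Li \cite{TL}. They cover several eigenvectors at once, and they require a gap in the spectrum of $A(v)$ that is large compared with the variation of $A$. Our counts involve no such comparison; see Remark~\ref{rem:czbl}. Complex solutions of polynomial and rational problems are counted in \cite{CS,CMT}, and degree theory is applied to perturbed eigenvalue problems in \cite{BCFP}. Our starting point is the quadratically convergent iteration of Jarlebring and Upadhyaya \cite{JU}, which replaces $v$ by an eigenvector of $J(v)$. Quadratic convergence forces all of its fixed points to have the same index, so the Lefschetz formula counts them without cancellation.

Topological restrictions on matrix families with simple real spectrum go back to Lax \cite{Lax} and Friedland, Robbin and Sylvester \cite{FRS}, who studied linear and odd families. The division into three cases in Table~\ref{tbl:N} parallels the one for normal degrees of immersed spheres \cite{Milnor}. Jacobians with exactly prescribed eigenvectors are studied locally in \cite{BJK}. Our approximation theorem is an $h$-principle in the sense of Gromov \cite{Gromov}. Its proof combines holonomic approximation \cite{EM} with oscillating corrections, as in convex integration, and an argument in the spirit of removal of singularities \cite{GE}. A different condition involving distinct real roots is treated in \cite{MP}. We are not aware of earlier work on the number of eigenpairs under \eqref{eq:H}.

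We denote the Euclidean and spectral norms by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. The unit sphere of $\RR^n$ is $S$, the projective space of lines $[v]$ is $\PP$, and $\TT=\RR/2\pi\mathbb{Z}$. Scaling invariant functions are regarded as functions on $\PP$. A map $F$ is \emph{homogeneous} if $F(\alpha v)=\alpha F(v)$ for all $\alpha\neq0$. Smooth means $C^\infty$, and $J'(v)[w]$ is the derivative of $J$ in the direction $w$.

\section{Preliminaries and the eigenvector map}
Part (a) of the following lemma is contained in \cite[Lemma~2.1 and proof of Theorem~3.1]{JKM}. Part (b) lets us construct $F$ instead of $A$.

\begin{lemma}[Homogeneous maps]\label{thm:hom}
Let $F:\RR^n\backslash\{0\}\to\RR^n$ be homogeneous and of class $C^2$.
\begin{itemize}
\item[(a)] The Jacobian $J=F'$ is scaling invariant, $J(v)v=F(v)$, and $J'(v)[w]\,v=0$ for all $w$.
\item[(b)] We have $F(v)=A(v)v$ for a symmetric, scaling invariant $A$ that is as smooth as $F$.
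\end{itemize}
\end{lemma}
\begin{proof}
Differentiating $F(\alpha v)=\alpha F(v)$ with respect to $v$ and to $\alpha$ gives the first two claims. Differentiating $J(v)v=F(v)$ gives the third. For (b), take
\[
A(v)=\frac{F(v)v^T+vF(v)^T}{v^Tv}-\frac{v^TF(v)}{(v^Tv)^2}\,vv^T.\qedhere
\]
\end{proof}

A \emph{simple branch} is a continuous function $\mu:\PP\to\RR$ such that $\mu(v)$ is an algebraically simple eigenvalue of $J(v)$ for every $v$. The other eigenvalues may be complex or multiple. An eigenpair $(\lambda_*,v_*)$ \emph{belongs} to the branch if $\lambda_*=\mu(v_*)$.

Every simple branch has an \emph{eigenvector map} $r:S\to S$ of class $C^1$, with
\begin{equation}\label{eq:r}
J(v)r(v)=\mu(v)r(v).
\end{equation}
Only the global choice of sign needs a comment. For $n\ge3$ it is possible because $S$ is simply connected. For $n=2$ the two halves of the circle carry the same matrices, so any change of sign occurs twice. Iterating $r$ is the method of \cite{JU}, and the next statement expresses its quadratic convergence.

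\begin{proposition}[Fixed points of the eigenvector map]\label{thm:fixed}
A vector $v_*\in S$ is the eigenvector of an eigenpair belonging to $\mu$ if and only if $r(v_*)=\pm v_*$. In that case $r'(v_*)=0$.
\end{proposition}
\begin{proof}
The equivalence follows from $F(v_*)=J(v_*)v_*$ and the simplicity of $\mu(v_*)$. Differentiate \eqref{eq:r} at $v_*$ in a tangent direction $w$. The term $J'(v_*)[w]\,r(v_*)$ vanishes by Lemma~\ref{thm:hom}, so
\[
(J(v_*)-\mu(v_*)I)\,r'(v_*)[w]=\mu'(v_*)[w]\,r(v_*).
\]
Since the eigenvalue is algebraically simple, $r(v_*)$ is not in the range of $J(v_*)-\mu(v_*)I$, and both sides vanish. Hence $r'(v_*)[w]$ is a multiple of $r(v_*)$. It is also orthogonal to $r(v_*)$, because $\|r\|=1$.
\end{proof}

\section{Counting the eigenpairs}\label{sect:count}
\subsection{One simple branch}

\begin{theorem}[Eigenpairs on a branch]\label{thm:branch}
Let $\mu$ be a simple branch with eigenvector map $r$. The number of eigenpairs belonging to $\mu$ is
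\[
N=\begin{cases}1,& n\text{ odd},\\ 1-\deg r,& n\text{ even}.\end{cases}
\]
In particular, $N=1$ in any dimension if $r$ is not surjective.
\end{theorem}
\begin{proof}
By Proposition~\ref{thm:fixed}, each fixed point of $r$ or of $-r$ is nondegenerate and has index $\sign\det(I-0)=1$. These points are therefore finite in number, and together they are the $2N$ unit eigenvectors to be counted. The Lefschetz formula says that the indices of the fixed points of a map $g:S\to S$ add up to $1+(-1)^{n-1}\deg g$. Since $\deg(-r)=(-1)^n\deg r$, we obtain
\[
2N=\big(1+(-1)^{n-1}\deg r\big)+\big(1-\deg r\big).\qedhere
\]
\end{proof}

\begin{corollary}[Unique stable eigenvector]\label{thm:stable}
Let $n$ be odd. Suppose that, for every $v\neq0$, $J(v)$ has an algebraically simple real eigenvalue $\mu(v)$ and all other eigenvalues have real part greater than $\mu(v)$. Then \eqref{eq:flow} has exactly one pair $\pm v_*$ of stable stationary points.
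\end{corollary}
\begin{proof}
The function $\mu$ is a simple branch. By \cite[Theorem~4.1]{JKM}, the stationary points are the unit eigenvectors, and such a point is stable if $\lambda_*=\mu(v_*)$ and unstable if $\lambda_*>\mu(v_*)$. Now apply Theorem~\ref{thm:branch}.
\end{proof}

\begin{remark}[Comparison with a gap condition on $A$]\label{rem:czbl}
For one real eigenvector and the spectral norm, the uniqueness condition of \cite{CZBL} reads as follows: $\|A(v)-A(w)\|\le\xi\sin\angle(v,w)$, and the two smallest eigenvalues of $A(v)$ always differ by at least $\delta>2\xi$. For $A$ of class $C^2$ this is a special case of Theorem~\ref{thm:branch}. Indeed, $\|J-A\|\le\xi$, so by the Bauer--Fike theorem and continuity each matrix $A+s(J-A)$, $0\le s\le1$, has exactly one eigenvalue within distance $\xi$ of the smallest eigenvalue of $A$. This gives a simple branch whose eigenvector map is homotopic to that of $A$. The latter has derivative of norm at most $\xi/\delta<1$, and hence degree zero.

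A gap for $A$ alone does not give uniqueness. In Section~\ref{sect:N} we construct, for every $n$ and every odd $N$, a matrix $A(v)$ with constant eigenvalues $1,\ldots,n$ for which \eqref{eq:nepv} has $Nn$ eigenpairs.
\end{remark}

The iteration \eqref{eq:invit} is defined for all starting vectors precisely when $J(v)-\sigma I$ is nonsingular for all $v$. Two such shifts remove the dependence on parity. The sign computation below is the one used for linear problems in \cite{BCFP}.

\begin{proposition}[A branch between two shifts]\label{thm:shifts}
Let $n\ge3$ and $\sigma_1<\sigma_2$. Suppose that, for every $v\ne0$, neither shift is an eigenvalue of $J(v)$, and the interval $(\sigma_1,\sigma_2)$ contains exactly one eigenvalue of $J(v)$, counted with algebraic multiplicity. Then \eqref{eq:nepv} has exactly one eigenpair with $\lambda\in(\sigma_1,\sigma_2)$.
\end{proposition}
\begin{proof}
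Let $\Phi(\lambda,v)=F(v)-\lambda v$ on $[\sigma_1,\sigma_2]\times S$. The homogeneous map $F(v)-\sigma_iv=(J(v)-\sigma_iI)v$ has no zeros and a nonsingular Jacobian. Its normalization is thus a local diffeomorphism of $S$, and a diffeomorphism since $S$ is simply connected. Its degree is $s_i=\sign\det(J-\sigma_iI)$, and $s_2=-s_1$ by hypothesis. The Brouwer degree of $\Phi$ at $0$ is therefore $\pm2$.

At a zero $(\lambda,v)$, identify a tangent vector $(\dot\lambda,\dot v)$ with $\dot\lambda v+\dot v$. The derivative of $\Phi$ becomes $J(v)-\lambda I-vv^T$. If $\det(J(v)-zI)=(\lambda-z)q(z)$, its determinant is $-q(\lambda)$. The polynomial $q$ has no root in $[\sigma_1,\sigma_2]$, so $\sign q(\lambda)=\sign q(\sigma_1)=s_1$. All zeros are thus nondegenerate and have the same sign. There are exactly two, and they have the form $(\lambda,\pm v)$.
\end{proof}

\subsection{The whole spectrum}
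We can now prove the first half of Theorem~\ref{thm:main}.

\begin{proposition}[Restrictions on $N$]\label{thm:nec}
Under \eqref{eq:H}, the number $N$ of eigenpairs of type $k$ does not depend on $k$. It equals $1$ if $n$ is odd, and it can be even only if $n\in\{2,4,8\}$.
\end{proposition}
\begin{proof}
The ordered eigenvalues of $J$ are simple branches, with eigenvector maps $r_1,\ldots,r_n$. For odd $n$ the claim is Theorem~\ref{thm:branch}. Let $n$ be even. The vectors $r_1(v),\ldots,r_n(v)$ are linearly independent, so normalized line segments give homotopies between the maps $r_k$. They have a common degree $d$, and $N=1-d$ for every $k$.

Suppose that $N$ is even, so that $d$ is odd. The degrees of the first columns of maps $S\to SO(n)$ form a subgroup of $\mathbb{Z}$, namely the image of $\pi_{n-1}(SO(n))$ in $\pi_{n-1}(S)$. It contains $d$: orthonormalize $r_1,\ldots,r_n$ and, if necessary, change the sign of the last vector. It also contains $2$, because the first column $2(e_1^Tv)v-e_1$ of $(I-2vv^T)(I-2e_1e_1^T)$ has degree $2$ for even $n$. Hence it contains $1$. By the homotopy lifting property there is then a map $S\to SO(n)$ whose first column is $v$, and its other columns trivialize the tangent bundle of $S$. By the theorem of Bott, Milnor and Kervaire \cite{BM,Kervaire}, this is possible only for $n=2,4,8$.
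\end{proof}

\subsection{Illustration in the plane}
For $n=2$ every value of $N$ is attained by an explicit formula. Write $v$ as a complex number with argument $\theta$, and let $F(v)=(a(\theta)+ib(\theta))v$ with real $\pi$-periodic functions $a$ and $b$. The eigenvectors are given by $b(\theta)=0$, with $\lambda=a(\theta)$. In the basis $v,iv$,
\[
J=\begin{pmatrix}a&a'-b\\ b&a+b'\end{pmatrix}.
\]
For $a+ib=e^{-2iN\theta}$ with $N\ge1$ we have $\det J=1-2N<0$, so \eqref{eq:H} holds. There are $N$ eigenpairs of type $1$, with $\lambda=-1$, and $N$ of type $2$, with $\lambda=1$. For
\[
a=\sin4\theta+\tfrac{17}{16}\sin8\theta,\qquad b=(2+\cos4\theta)^2,
\]
the characteristic polynomial has discriminant $(b')^2+4b(a'-b)=14b>0$. Again \eqref{eq:H} holds, but there are no eigenpairs.

\section{Construction of Jacobians with real simple spectrum}\label{sect:real}
The examples in higher dimensions are obtained in three steps. We first construct periodic perturbations of a triangular matrix. We then use them to enforce \eqref{eq:H} inside a small cell of $\PP$, and finally assemble the cells.

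\subsection{Periodic perturbations}
In this subsection and the next, $m=n-1$, and rows and columns are numbered from $0$. For a function $g(t,\theta)\in\RR^{k+1}$ with $\theta\in\TT^k$, we write $[\,0\mid\partial_\theta g\,]$ for the square matrix with columns $0,\partial g/\partial\theta_1,\ldots,\partial g/\partial\theta_k$.

\begin{lemma}[Periodic perturbation]\label{thm:periodic}
Let $d_0,\ldots,d_m$ be distinct real numbers, let $b\in\RR^m$ satisfy $b_1\neq0$, and put
\begin{equation}\label{eq:Bt}
B_t=\begin{pmatrix}td_0&0\\ b&t\diag(d_1,\ldots,d_m)\end{pmatrix}.
\end{equation}
There is a smooth $g:[0,1]\times\TT^m\to\RR^n$, vanishing for $t$ near $1$, such that
\[
B_t+[\,0\mid\partial_\theta g(t,\theta)\,]\in\HH_n\quad\text{for all }t\in[0,1],\ \theta\in\TT^m.
\]
\end{lemma}
\begin{proof}
We prove the statement for the leading block $B_t^{(k)}$ of size $k+1$, by induction on $k$. For $k=0$ take $g=0$. Suppose that $k<m$ and that $g$ has been found on $Y=[0,1]\times\TT^k$, with
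\[
K=B_t^{(k)}+[\,0\mid\partial_\theta g\,]\in\HH_{k+1}.
\]
Put $c=td_{k+1}$. By Lemma~\ref{thm:couple} in the appendix, after a change of $g$ there is a smooth $f:Y\to\RR$, vanishing for $t$ near $1$, such that the row $p^T=(b_{k+1},\partial_\theta f)$ annihilates no eigenvector of $K$ with eigenvalue $c$. For $k=0$ the lemma is not needed: take $f=0$ and use $b_1\neq0$. The map $(g,f)$, which does not depend on $\theta_{k+1}$, turns $B_t^{(k+1)}$ into
\begin{equation}\label{eq:bordered}
\begin{pmatrix}K&0\\ p^T&c\end{pmatrix}.
\end{equation}

Let $\mu_0<\cdots<\mu_k$ be the eigenvalues of $K$, with unit eigenvectors $r_0,\ldots,r_k$. These can be chosen smoothly on $Y$, since $Y$ deformation retracts onto $\{t=1\}$, where $K$ is constant. The matrix \eqref{eq:bordered} has a double eigenvalue precisely on the sets $\Sigma_j=\{\mu_j=c\}$. They are compact, disjoint, and do not meet $\{t=1\}$. Moreover $\kappa_j:=p^Tr_j\neq0$ on $\Sigma_j$. Choose smooth $\chi_j:Y\to[0,1]$, equal to $1$ on $\Sigma_j$, whose supports $V_j$ are disjoint and avoid $\{t=1\}$ and $\{\kappa_j=0\}$. For $\varepsilon>0$ and $\phi\in\TT$ define
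\[
a_j=\varepsilon\chi_j\cos\phi,\qquad
w_j=\frac{4(\mu_j-c)\varepsilon\chi_j\cos\phi-\varepsilon^2\chi_j^2\cos2\phi}{8\kappa_j},
\]
both extended by zero outside $V_j$, and consider
\begin{equation}\label{eq:Kplus}
K_+=\begin{pmatrix}K&\sum_jw_jr_j\\ p^T&c+\sum_ja_j\end{pmatrix}.
\end{equation}
Outside the sets $V_j$ this is \eqref{eq:bordered} and belongs to $\HH_{k+2}$. On $V_j$, diagonalizing $K$ shows that its characteristic polynomial is
\[
\big((z-\mu_j)(z-c-a_j)-\kappa_jw_j\big)\prod_{i\neq j}(z-\mu_i).
\]
The quadratic factor has discriminant
\[
(\mu_j-c-a_j)^2+4\kappa_jw_j=(\mu_j-c)^2+\tfrac12\varepsilon^2\chi_j^2>0.
\]
As $\varepsilon\to0$ its roots tend uniformly to $\mu_j$ and $c$. On the compact set $V_j$ both limits differ from every $\mu_i$ with $i\neq j$. We can therefore fix $\varepsilon$ so that $K_+\in\HH_{k+2}$ on $Y\times\TT$.

The column added in \eqref{eq:Kplus} has mean zero in $\phi$. Its integral $P(t,\theta,\phi)$ from $0$ to $\phi$ is thus periodic, and it vanishes for $t$ near $1$. For a positive integer $\omega$ put
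\[
g_+(t,\theta,\theta_{k+1})=\begin{pmatrix}g(t,\theta)\\ f(t,\theta)\end{pmatrix}+\frac1\omega P(t,\theta,\omega\theta_{k+1}).
\]
The perturbation of $B_t^{(k+1)}$ by $g_+$ equals $K_+(t,\theta,\omega\theta_{k+1})+O(1/\omega)$, uniformly. Since $K_+$ has compact range in the open set $\HH_{k+2}$, a large $\omega$ completes the induction.
\end{proof}

\subsection{Correction inside a cell}
In the next lemma no bound is imposed on the Jacobian in the interior of the cell. This is possible because Lemma~\ref{thm:periodic} includes the endpoint $t=0$.

\begin{lemma}[Local correction]\label{thm:local}
Let $M_0\in\HH_n$, and let $v_0\neq0$ not be an eigenvector of $M_0$. There are a neighborhood $W\subset\PP$ of $[v_0]$ and a number $\eta>0$ with the following property. Suppose that $C\subset W$ is compact and that $G$ is a smooth homogeneous map which, for unit vectors $v$, satisfies
\[
\|G(v)-M_0v\|<\eta\ \text{ if }[v]\in C,\qquad
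\|G'(v)-M_0\|<\eta\ \text{ if }[v]\in\partial C.
\]
Then there are smooth homogeneous maps $\tilde G$, arbitrarily close to $G$ uniformly on $S$, such that $\tilde G-G$ is supported in the interior of $C$ and $\tilde G'\in\HH_n$ on $C$.
\end{lemma}
\begin{proof}
Write $v_0=\sum_{j=0}^m\alpha_ju_j$, where $u_0,\ldots,u_m$ is a basis with $M_0u_j=d_ju_j$. At least two coefficients are nonzero, and we number the basis so that $\alpha_0\alpha_1\neq0$. In the basis $v_0,u_1,\ldots,u_m$ the matrix $M_0$ is $B_1$ from \eqref{eq:Bt}, with $b_j=\alpha_j(d_j-d_0)$. We work in this basis, which affects only the constant $\eta$. Take $g$ from Lemma~\ref{thm:periodic}. By compactness there is $\rho>0$ such that
\begin{equation}\label{eq:margin}
B_t+[\,0\mid\partial_\theta g(t,\theta)\,]+E\in\HH_n\quad\text{for all }t,\ \theta\text{ and }\|E\|_F<\rho.
\end{equation}

Use the chart $v=(1,x)$, $x\in\RR^m$, and put
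\[
T_x=\begin{pmatrix}1&0\\ x&I\end{pmatrix},\qquad
K(x)=T_x^{-1}G'(1,x)T_x=T_x^{-1}\big[\,G(1,x)\mid\partial_xG(1,x)\,\big],
\]
where the last equality follows from Lemma~\ref{thm:hom}. Let $E(x)=K(x)-B_1$. We can choose $W$ and $\eta$, independently of $C$ and $G$, so that the first column of $E$ has norm less than $\rho/2$ on $C$, and $\|E\|_F<\rho$ on $\partial C$.

For $0<t\le1$ let $D_t=\diag(t,1,\ldots,1)$ and $\delta_t(X)=tD_tXD_t^{-1}$. Explicitly,
\[
\delta_t\begin{pmatrix}a&q^T\\ b&H\end{pmatrix}=\begin{pmatrix}ta&t^2q^T\\ b&tH\end{pmatrix}.
\]
This linear map takes $\HH_n$ onto itself, does not increase $\|\cdot\|_F$, and satisfies $\delta_t(B_1)=B_t$. The set $C_0=\{x\in C:\|E(x)\|_F\ge\rho\}$ is compact and lies in the interior of $C$. Choose $t_0\in(0,1)$ with $t_0\max_C\|E\|_F<\rho/2$. Let $t(x)\in[t_0,1]$ be smooth, equal to $t_0$ on $C_0$ and equal to $1$ outside a compact subset of the interior of $C$. Then $\|\delta_{t(x)}(E(x))\|_F<\rho$ on all of $C$. Insert this matrix in \eqref{eq:margin}, with $t=t(x)$, and apply $\delta_{t(x)}^{-1}$. The result is
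\begin{equation}\label{eq:gamma}
K(x)+[\,0\mid\partial_\theta\gamma(x,\theta)\,]\in\HH_n\ \text{ on }C\times\TT^m,\qquad
\gamma(x,\theta):=\frac{1}{t(x)}D_{t(x)}^{-1}\,g(t(x),\theta).
\end{equation}
Note that $\gamma=0$ where $t(x)=1$. Define
\[
\tilde G(1,x)=G(1,x)+\frac1\omega T_x\,\gamma(x,\omega x)
\]
and extend by homogeneity, with $\tilde G=G$ outside $C$. Then $T_x^{-1}\tilde G'(1,x)T_x$ differs by $O(1/\omega)$ from the matrix in \eqref{eq:gamma} at $\theta=\omega x$. By compactness, all sufficiently large $\omega$ give the claim.
\end{proof}

\subsection{The approximation theorem}
Homogeneous maps are the sections of a vector bundle over $\PP$. Since $F(v)=F'(v)v$, the $1$-jet of a section at $[v]$ can be identified with the matrix $F'(v)$, and every matrix occurs. In this setting the holonomic approximation theorem of Eliashberg and Mishachev, in its relative form, reads as follows \cite[Theorem~1.2.1 and the comments after it]{EM}.

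\begin{quote}
Let $M:\PP\to\RR^{n\times n}$ be smooth. Let $X$ be a subcomplex of positive codimension of a smooth triangulation of $\PP$. Suppose that $M=F_0'$ near a subcomplex $X_0\subset X$, where $F_0$ is homogeneous. For each $\varepsilon_1>0$ there are a diffeomorphism $h$ of $\PP$, as close to the identity in the uniform distance as desired, and a smooth homogeneous $F_1$ defined near $h(X)$, such that $\|F_1'-M\|<\varepsilon_1$. Near $X_0$, $h$ is the identity and $F_1=F_0$.
\end{quote}

\begin{theorem}[Approximation with real simple spectrum]\label{thm:approx}
Let $M:\PP\to\HH_n$ be smooth, and suppose that $M$ is constant near each point of $Z=\{[v]:M(v)v\in\RR v\}$. For every $\varepsilon>0$ there is a smooth homogeneous map $F$ such that
\begin{itemize}
\item[(a)] $F'(v)\in\HH_n$ for all $v\neq0$;
\item[(b)] $\|F(v)-M(v)v\|<\varepsilon$ for all $v\in S$;
\item[(c)] $F(v)=M(v)v$ near $Z$, and $F(v)\in\RR v$ only if $[v]\in Z$.
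\end{itemize}
\end{theorem}
\begin{proof}
Put $F_0(v)=M(v)v$. Let $U_0$ be a compact neighborhood of $Z$ inside an open set $U_1$ on which $M$ is locally constant; take both empty if $Z$ is empty. Then $F_0'=M$ on $U_1$. On the compact set $\PP\backslash\operatorname{int}U_0$, the distance from $F_0(v)$ to $\RR v$, for $\|v\|=1$, has a positive lower bound. We may assume that $\varepsilon$ is below this bound. Then (c) follows from (b) once $F=F_0$ on $U_0$.

For each $[v_0]\notin\operatorname{int}U_0$ apply Lemma~\ref{thm:local} with $M_0=M(v_0)$, and shrink $W$ to an open set on which $\|M-M_0\|<\eta/2$. Finitely many of these sets cover $\PP\backslash\operatorname{int}U_0$. Let $\varepsilon_1$ be smaller than $\varepsilon/2$ and than each of the corresponding numbers $\eta/2$. Triangulate $\PP$ so finely that each closed $(n-1)$-simplex meeting $U_0$ lies in $U_1$, and each other one lies in one of the sets $W$. Let $L$ be the union of the simplices of the first kind, let $X$ be the $(n-2)$-skeleton, and let $X_0=X\cap L$.

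Take $h$ and $F_1$ from holonomic approximation, with $h$ so close to the identity that each simplex of the second kind is mapped into its set $W$. Since $h$ is the identity near the boundary of each simplex of $L$, it maps that simplex onto itself. Where $F_1$ is defined,
\[
\|F_1(v)-F_0(v)\|=\|(F_1'(v)-M(v))v\|<\varepsilon_1,\qquad v\in S.
\]
Let $\chi:\PP\to[0,1]$ be smooth, equal to $1$ near $h(X)$ and supported in the domain of $F_1$. Set $G=F_0$ on $L$ and $G=F_0+\chi(F_1-F_0)$ elsewhere. Since $\partial L\subset X_0=h(X)\cap L$ and $F_1=F_0$ near $X_0$, the map $G$ is smooth and equals $F_1$ near $h(X)$. Also $\|G-F_0\|<\varepsilon_1$ on $S$, and $G'=M$ on $L$.

The rest of $\PP$ is covered by the cells $C=h(\Delta)$, with $\Delta$ a simplex of the second kind. Their interiors are disjoint from each other and from $L$, and their boundaries lie in $h(X)$. Thus $G$ satisfies the hypotheses of Lemma~\ref{thm:local} on each of them. Correcting $G$ in each cell by less than $\varepsilon/2$ gives $F$.
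\end{proof}

\section{Application to the number of eigenpairs and to convergence}\label{sect:appl}
\subsection{Problems with a prescribed number of eigenpairs}\label{sect:N}
Let $\Lambda=\diag(1,\ldots,n)$, and fix $u\in S$ different from all $\pm e_k$. Write $v\in S$ as $v=u\cos\tau+w\sin\tau$, with $\tau\in[0,\pi]$ and $w$ a unit vector orthogonal to $u$. For an integer $N\ge0$ put
\[
c_N(v)=u\cos N\tau+w\sin N\tau .
\]
In each of the following two cases there is a smooth $Q:S\to SO(n)$ with
\begin{equation}\label{eq:Q}
Q(v)v=c_N(v),\qquad Q(-v)=(-1)^{N-1}Q(v).
\end{equation}
\begin{itemize}
\item If $N$ is odd, take $Q(v)=\big((I-2vv^T)(I-2uu^T)\big)^{(N-1)/2}$. The product of the two reflections rotates the plane of $u$ and $w$ by the angle $2\tau$.
\item If $n\in\{2,4,8\}$, identify $\RR^n$ isometrically with the complex numbers, quaternions or octonions, with $u$ as the unit. Then $c_N(v)=v^N$, and we let $Q(v)$ be left multiplication by $v^{N-1}$.
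\end{itemize}

The symmetric matrix $Q(v)^T\Lambda Q(v)$ depends only on $[v]$. It has $v\in S$ as an eigenvector with eigenvalue $k$ exactly when $c_N(v)=\pm e_k$. For $N=0$ this never happens. For $N\ge1$, each point $u\cos\alpha+w_0\sin\alpha$ with $0<\alpha<\pi$ has exactly $N$ preimages under $c_N$: the equation $\cos N\tau=\cos\alpha$ has $N$ solutions in $(0,\pi)$, and each determines $w=\pm w_0$. Thus there are $2N$ unit vectors, or $N$ lines, for each $k$. This is the example announced in Remark~\ref{rem:czbl}. For even $n$ it can be converted into one that satisfies \eqref{eq:H}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The restrictions are Proposition~\ref{thm:nec}, and for odd $n$ the value $N=1$ is attained by $A=\Lambda$. Let $n$ be even and let $N$ be a value in Table~\ref{tbl:N}, so that a map $Q$ satisfying \eqref{eq:Q} exists. We make $Q$ constant near each solution $z$ of $c_N(z)=\pm e_k$ without creating new solutions.

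The Jacobian determinant of $c_N:S\to S$ at $z$ is $N(\sin N\tau/\sin\tau)^{n-2}$, which is positive because $n$ is even. Hence $v\mapsto c_N^{-1}(Q(z)v)$, with the local inverse of $c_N$ at $z$, is an orientation preserving local diffeomorphism fixing $z$. Any such map agrees near $z$ with a diffeomorphism $h$ of $S$ that is the identity outside an arbitrarily small ball $D$ around $z$. Let $\chi:S\to[0,1]$ be smooth, supported in $D$ and equal to $1$ near $z$, and put
\[
Q_1=(1-\chi)Q+\chi Q(z),\qquad
\hat Q(v)=Q_1(v)+\big(c_N(h(v))-Q_1(v)v\big)v^T .
\]
Then $\hat Q(v)v=c_N(h(v))$. Moreover $\hat Q=Q(z)$ near $z$ and $\hat Q=Q$ outside $D$. If $D$ is small, $\hat Q$ is close to $Q$ and hence invertible, and $z$ is the only point of $D$ where $\hat Q(v)v$ is a multiple of a coordinate vector. Carry out this change at one point of each pair $\pm z$, and extend it to the opposite ball by $\hat Q(-v)=(-1)^{N-1}\hat Q(v)$.

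The function $M=\hat Q^{-1}\Lambda\hat Q$ now satisfies the hypotheses of Theorem~\ref{thm:approx}, and $Z$ consists of $N$ lines for each eigenvalue $k$. The resulting map $F$ satisfies \eqref{eq:H}, has exactly these eigenvectors, and has $F'=M$ near them. So there are $N$ eigenpairs of each type. Lemma~\ref{thm:hom}(b) provides the symmetric matrix $A$.
\end{proof}

\subsection{A unique stable eigenvector does not give convergence}
Theorem~\ref{thm:approx} also controls the right-hand side of \eqref{eq:flow} up to a small error. We use this to insert a trapping region.

\begin{theorem}[Failure of global convergence]\label{thm:trap}
For each $n\ge3$ there is a smooth problem \eqref{eq:nepv} that satisfies \eqref{eq:H} with $N=1$, and thus has a unique stable eigenvector, with the following property. There is a compact set $\Omega\subset S$, with nonempty interior and containing no eigenvector, that is forward invariant for \eqref{eq:flow}, and for \eqref{eq:invit} with every sufficiently negative $\sigma$.
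\end{theorem}
\begin{proof}
Let $f_0(v)=(v^T\Lambda v)v-\Lambda v$ on $S$. Consider the circle
\[
\Gamma=\{(e_1+e_2\cos\phi+e_3\sin\phi)/\sqrt2:\ \phi\in\TT\},
\]
and let $V$ be the squared geodesic distance to $\Gamma$. Near $\Gamma$ define the tangent field
\[
f_1(v)=(e_3e_2^T-e_2e_3^T)v-\nabla V(v).
\]
The first term generates rotations that preserve $V$, so $\nabla V^Tf_1=-\|\nabla V\|^2$. On $\Gamma$ we have $e_1^Tf_0>0$, $e_1^Tf_1=0$ and $f_1\neq0$. Hence $f_0$ and $f_1$ are linearly independent on a neighborhood $U\subset\{e_1^Tv>0\}$ of $\Gamma$. On $U$, let $\zeta$ be the vector in their span with $\zeta^Tf_0=\zeta^Tf_1=1$. With a smooth cutoff $\chi$ supported in $U$ and equal to $1$ near $\Gamma$, put
\[
T=I+\chi(f_1-f_0)\zeta^T\quad\text{on }U.
\]
Extend $T$ by $T(-v)=T(v)$ and by $I$ elsewhere. Then $\det T=1$ and $T(v)v=v$. The tangent field $f=Tf_0$ vanishes only at the points $\pm e_k$ and equals $f_1$ near $\Gamma$. The matrix $M=T\Lambda T^{-1}$ satisfies
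\[
M(v)v=(v^T\Lambda v)v-f(v),
\]
and $M=\Lambda$ near each $\pm e_k$. Theorem~\ref{thm:approx} and Lemma~\ref{thm:hom}(b) give a problem with \eqref{eq:H} and $N=1$ for which the right-hand side $\tilde f$ of \eqref{eq:flow} satisfies $\|\tilde f-f\|<\varepsilon$. As in Corollary~\ref{thm:stable}, only the eigenvector of type $1$ is stable.

Let $\Omega=\{V\le\eta\}$, with $\eta>0$ so small that $f=f_1$ on $\Omega$ and $\nabla V\neq0$ on $\Omega\backslash\Gamma$. This choice does not depend on $\varepsilon$. For small $\varepsilon$ we have $\nabla V^T\tilde f<0$ on the compact shell $\{\eta/2\le V\le\eta\}$, so $\Omega$ is forward invariant for \eqref{eq:flow}. As $\sigma\to-\infty$, a Neumann series and $J(v)v=F(v)$ show that one step of \eqref{eq:invit} is
\[
v\mapsto v+\tilde f(v)/|\sigma|+O(\sigma^{-2}),
\]
uniformly on $S$. For sufficiently negative $\sigma$ this decreases $V$ on the shell and maps $\{V\le\eta/2\}$ into $\Omega$.
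\end{proof}

\section{Concluding remarks}
The spectrum of the Jacobian was introduced in \cite{JKM} to describe the behavior of inverse iteration near a solution. We have shown that it also determines the number of solutions, to the extent given in Table~\ref{tbl:N}. In odd dimensions, two eigenpairs can never lie on the same simple branch. In even dimensions a degree enters, and under \eqref{eq:H} the table lists all the restrictions on it.

Two limitations should be noted. First, a complex problem with phase invariance, such as the Gross--Pitaevskii equation with rotation, has $\lambda_*$ as a multiple eigenvalue of its real Jacobian, so its solutions are not counted by these results. Second, the counting results apply in particular to problems derived from an energy, but the maps produced by Theorem~\ref{thm:approx} need not be gradients. We do not know whether $N>1$ is possible for even $n\ge4$ when $J(v)$ is required to be symmetric.

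\begin{thebibliography}{99}\small
\bibitem{AHP} R.~Altmann, P.~Henning and D.~Peterseim, The $J$-method for the Gross--Pitaevskii eigenvalue problem, \emph{Numer. Math.} 148 (2021), 575--610.
\bibitem{BCFP} P.~Benevieri, A.~Calamai, M.~Furi and M.~P.~Pera, The Brouwer degree associated to classical eigenvalue problems and applications to nonlinear spectral theory, arXiv:1912.03182.
\bibitem{BJK} M.~Benfield, H.~K.~Jenssen and I.~A.~Kogan, Jacobians with prescribed eigenvectors, arXiv:1709.07482.
\bibitem{BM} R.~Bott and J.~Milnor, On the parallelizability of the spheres, \emph{Bull. Amer. Math. Soc.} 64 (1958), 87--89.
\bibitem{CZBL} Y.~Cai, L.-H.~Zhang, Z.~Bai and R.-C.~Li, On an eigenvector-dependent nonlinear eigenvalue problem, \emph{SIAM J. Matrix Anal. Appl.} 39 (2018), 1360--1382.
\bibitem{CS} D.~Cartwright and B.~Sturmfels, The number of eigenvalues of a tensor, \emph{Linear Algebra Appl.} 438 (2013), 942--952.
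\bibitem{CMT} R.~Claes, K.~Meerbergen and S.~Telen, Contour integration for eigenvector nonlinearities, arXiv:2205.12367.
\bibitem{EM} Y.~M.~Eliashberg and N.~M.~Mishachev, Holonomic approximation and Gromov's $h$-principle, arXiv:math/0101196. See also Chapter~3 of their \emph{Introduction to the $h$-Principle}, Amer. Math. Soc., 2002.
\bibitem{FRS} S.~Friedland, J.~W.~Robbin and J.~H.~Sylvester, On the crossing rule, \emph{Comm. Pure Appl. Math.} 37 (1984), 19--37.
\bibitem{GG} M.~Golubitsky and V.~Guillemin, \emph{Stable Mappings and Their Singularities}, Springer, 1973.
\bibitem{Gromov} M.~Gromov, \emph{Partial Differential Relations}, Springer, 1986.
\bibitem{GE} M.~Gromov and Y.~Eliashberg, Removal of singularities of smooth mappings, \emph{Math. USSR Izv.} 5 (1971), 615--639.
\bibitem{HH} P.~Henning and L.~Huynh, Inverse iterations for phase-invariant nonlinear eigenvalue problems, arXiv:2601.08990.
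\bibitem{JKM} E.~Jarlebring, S.~Kvaal and W.~Michiels, An inverse iteration method for eigenvalue problems with eigenvector nonlinearities, \emph{SIAM J. Sci. Comput.} 36 (2014), A1978--A2001. Numbering follows arXiv:1212.0417.
\bibitem{JU} E.~Jarlebring and P.~Upadhyaya, Implicit algorithms for eigenvector nonlinearities, arXiv:2002.12805.
\bibitem{Kervaire} M.~Kervaire, Non-parallelizability of the $n$-sphere for $n>7$, \emph{Proc. Nat. Acad. Sci. USA} 44 (1958), 280--283.
\bibitem{Lax} P.~D.~Lax, The multiplicity of eigenvalues, \emph{Bull. Amer. Math. Soc.} 6 (1982), 213--214.
\bibitem{MP} J.~Mart\'inez-Aguinaga and \'A.~del Pino, Convex integration with avoidance and hyperbolic $(4,6)$ distributions, arXiv:2112.14632.
\bibitem{Milnor} J.~Milnor, On the immersion of $n$-manifolds in $(n+1)$-space, \emph{Comment. Math. Helv.} 30 (1956), 275--284.
\bibitem{TL} N.~Truhar and R.-C.~Li, On an eigenvector-dependent nonlinear eigenvalue problem from the perspective of relative perturbation theory, \emph{J. Comput. Appl. Math.} 395 (2021), 113596.
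\end{thebibliography}

\appendix
\section{Choice of the additional row}
The following lemma was used in the induction step of Lemma~\ref{thm:periodic}, with $B(t)=B_t^{(k)}$, $c(t)=td_{k+1}$ and $\beta=b_{k+1}$. Indices again start at $0$.

\begin{lemma}[Coupling at a crossing]\label{thm:couple}
Let $k\ge1$, $Y=[0,1]\times\TT^k$ and $\beta\in\RR$. Let $B(t)\in\RR^{(k+1)\times(k+1)}$ and $c(t)\in\RR$ be smooth. Suppose that $e_0$ is never an eigenvector of $B(t)$ and that $c(1)$ is not an eigenvalue of $B(1)$. Suppose there is a smooth $g:Y\to\RR^{k+1}$, vanishing for $t$ near $1$, with $K=B+[\,0\mid\partial_\theta g\,]\in\HH_{k+1}$ on $Y$. Then $g$ can be chosen, with the same properties, so that there is a smooth $f:Y\to\RR$, vanishing for $t$ near $1$, with
\[
(\beta,\partial_\theta f(t,\theta))\,r\neq0\quad\text{whenever }K(t,\theta)r=c(t)r,\ r\neq0 .
\]
\end{lemma}
\begin{proof}
Define $\mu_j$, $r_j$ and $\Sigma_j=\{\mu_j=c\}$ as in the proof of Lemma~\ref{thm:periodic}. Let $\xi_j\in\RR^k$ consist of the last $k$ entries of $r_j$. It is nonzero, since $Ke_0=Be_0$ is not a multiple of $e_0$. We write $X_j=\sum_{i=1}^k(\xi_j)_i\,\partial/\partial\theta_i$ for the corresponding vector field on $Y$.

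We first arrange that $\Sigma_j$ contains no arc of a trajectory of $X_j$. On such an arc the $k+2$ functions
\[
\Phi_i=X_j^{\,i}(\mu_j-c),\qquad i=0,\ldots,k+1,
\]
would all vanish. The function $\Phi_i$ involves derivatives of $g$ of order at most $i+1$. We regard it as a function on the open set of $(k+2)$-jets for which $K\in\HH_{k+1}$. The sign of $r_j$ is defined only locally there, but this does not affect the zeros. At a point $(t_*,\theta_*)$, add to a jet that of
\[
\frac{s}{(i+1)!}\big(\xi_j^T(\theta-\theta_*)\big)^{i+1}r_j,
\]
with $\xi_j$ and $r_j$ frozen at their values for the given jet. This leaves $\Phi_0,\ldots,\Phi_{i-1}$ unchanged. The variation of a simple eigenvalue is $d\mu_j=\ell_j^T(dK)r_j$, where $\ell_j$ is the left eigenvector with $\ell_j^Tr_j=1$. It follows that
\[
\frac{\partial\Phi_i}{\partial s}\Big|_{s=0}=\|\xi_j\|^{2i+2}\neq0 .
\]
The differentials of $\Phi_0,\ldots,\Phi_{k+1}$ are thus independent, and their common zero set is a submanifold of codimension $k+2>\dim Y$. Thom's transversality theorem \cite[Chapter~II]{GG} states that the maps whose jet extensions are transverse to a given submanifold form a residual set. We apply it after extending the data slightly beyond $0\le t\le1$. It gives maps $\tilde g$, arbitrarily close to $g$ in $C^1(Y)$, whose jets avoid these submanifolds for all $j$.

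Choose $t_1<1$ so that the sets $\Sigma_j$ lie in $\{t<t_1\}$. Let $\psi(t)$ be smooth, equal to $1$ for $t\le t_1$ and to $0$ near $1$, and replace $g$ by $g+\psi(\tilde g-g)$. If $\tilde g$ is close enough to $g$, then still $K\in\HH_{k+1}$, and the new sets $\Sigma_j$ lie in $\{t<t_1\}$, where the new map equals $\tilde g$. So they contain no arcs of trajectories.

Let $\varphi_s$ be the flow of $X_j$, which preserves each torus $\{t\}\times\TT^k$. Choose a smooth $h_j:Y\to[0,1]$ that equals $1$ exactly on $\Sigma_j$, and set
\[
f_j(y)=-\int_0^1(1-s)\,h_j(\varphi_s(y))\,ds .
\]
Integration by parts gives
\[
X_jf_j(y)=h_j(y)-\int_0^1h_j(\varphi_s(y))\,ds .
\]
This is positive for $y\in\Sigma_j$, since the trajectory does not stay in $\Sigma_j$. Take smooth cutoffs $\chi_j$, equal to $1$ near $\Sigma_j$, with disjoint supports that avoid $\{t=1\}$, and put $f=R\sum_j\chi_jf_j$. On the compact set $\Sigma_j$,
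\[
(\beta,\partial_\theta f)\,r_j=\beta\,e_0^Tr_j+R\,X_jf_j,
\]
which is positive for a sufficiently large constant $R$.
\end{proof}

\end{document}
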